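# An Inverse-Square Law for Server-Side Drift Removal in Full-Batch Federated Learning with Probabilistic Client Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning (FL) with probabilistic client selection, each of $K$ clients keeps running gradient descent with a fixed learning rate $\eta$, and client $k$ uploads with probability $p_k$ in every round. The known convergence bound has a drift term that does not decay with time. We ask how fast this term can be removed when the clients are unchanged and the server may compute and send back anything. We assume exact gradients, $L$-smooth losses with gradients bounded by $G$, and $\eta L\le \min_k p_k/8$. For well-conditioned Polyak–Łojasiewicz (PL) global losses, the optimal expected number of rounds in which an error-free server reaches gradient norm $\epsilon$ is
$$\Theta\left(\sqrt{\frac{\eta LG}{\epsilon}\cdot\frac1K\sum_{k=1}^K p_k^{-3}}\right).$$
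This holds for every $K\ge2$, provided that $\epsilon\ge\eta LG$ and that this many rounds give each client polylogarithmically many expected uploads. With equal probabilities, $N$ uploads per client therefore divide the drift by order $N^2$, and no more. If also $\epsilon\le G/(160K)$, the lower bound extends, with a loss of $\sqrt K$, to servers that may fail with probability $1/3$.

## I. Introduction

Phones and sensors hold data that are too large or too private to collect in one place. Federated learning (FL) trains on such data by exchanging only models [1]. In a wireless network, uploads drain batteries and arrive irregularly, so it is natural to let every client train without pause and report occasionally [2]. Yang, Liu, Chen, Chen and Li [3] combine this with *probabilistic client selection*: in each round, client $k$ uploads with probability $p_k$.

Between uploads, a local model follows its own loss and drifts away from the global descent direction. Consider $L$-smooth losses with gradients bounded by $G$, learning rate $\eta$, and time-invariant probabilities. The approximate bound of [3, Theorem 1] on the squared gradient norm then contains the drift term
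$$92\,\eta^2L^2G^2\cdot\frac1K\sum_{k=1}^K p_k^{-2}.\tag{1}$$
This term does not decrease with the number of rounds, and it is the quantity that [3] trades against energy. It is derived by replacing the random uploads with periodic ones.

We ask how far (1) can be improved if only the server changes. The answer comes from the randomness that the periodic approximation discards. Among $N$ local runs of random length there are about $N^2$ pairs, so some pair nearly has a prescribed difference in length. The server can use such a pair to cancel most of the drift.

### A. Contributions

All results assume exact gradients, smooth losses with bounded gradients, and $\eta L\le p_{\min}/8$, where $p_{\min}=\min_kp_k$. Let
$$\Lambda=\Lambda(\epsilon)=\sqrt{\frac{\eta LG}{\epsilon}\cdot\frac1K\sum_{k=1}^Kp_k^{-3}},\qquad \Gamma=\frac{\log_2(2K)}{p_{\min}}.\tag{2}$$

- We give a server that recovers the global gradient at any point, within $\epsilon$, in $O(\Lambda+\Gamma)$ expected rounds in any dimension. It reaches arbitrarily small gradient norm for nonconvex losses at a fixed learning rate (Theorem 3).
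- For $K\ge2$, $\epsilon\ge\eta LG$ and $\Lambda\ge12/p_{\min}$, every error-free server needs $\Omega(\Lambda)$ expected rounds (Theorem 1). For well-conditioned PL losses this matches the upper bound once $\Lambda$ dominates the logarithmic terms (Corollary 1).
- For $K\ge2$ and $\eta LG\le\epsilon\le G/(160K)$, a server that may fail with probability $1/3$ needs $\Omega(\Lambda/\sqrt K)$ rounds (Theorem 2). The hard losses are fixed before any selection is drawn.

### B. Prior Work

The bias of local training has been analyzed for specific update rules, through fixed points [4], [5] and lower bounds for local SGD [6], [7]. These results do not constrain a server that chooses its messages freely. Lower bounds for general distributed methods, such as [8], let clients evaluate and send gradients, so the difficulty studied here does not arise in them.

SCAFFOLD [9] and ProxSkip [10] remove drift by adding a correction to each local step. ProxSkip also communicates at geometric random times, but both methods change the client. Server optimizers [11], reuse of stale updates [12] and client-specific initialization [13] leave the local step intact, but do not recover the gradient from multi-step updates. The closest result we know is the Richardson–Romberg method of Mangold et al. [14]. It combines two differently tuned executions to cancel the leading bias term, under strong convexity and bounded third derivatives, and leaves a higher-order bias. Our server uses one learning rate, needs no third derivatives and leaves no bias, but it requires exact gradients.

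Several ideas are borrowed. That random sampling times can reveal what periodic ones hide goes back to Shapiro and Silverman [15]. Searching for collisions between two families of runs follows Pollard [16], and proving hardness from the absence of collisions follows Shoup [17]. Our hard losses use the Abel equation of iteration theory [18] and hierarchical B-spline editing [19].

Compared with [3], we keep the clients, the size of each message and the random selection. We take the probabilities to be constant in time, as in the online scheme of [3], and impose no upload deadline. We optimize over all servers, whereas [3] fixes one.

Section II gives the model. Section III formulates the problem and states the lower bounds. Section IV presents the matching server, and Section V concludes.

## II. System Model

Table I lists the main notation. The symbols $C,C_0,C_1,\dots$ denote universal constants.

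**Table I. Key notations.**

| Symbol | Definition |
|---|---|
| $f_k$, $f$ | Local and global losses |
| $\Phi_k$ | One gradient step on $f_k$ |
| $h=\eta L$ | Normalized learning rate |
| $p_k$ | Selection probability of client $k$ |
| $T$, $\hat x$ | Halting round and output of the server |
| $\Lambda$, $\Gamma$ | Time scales defined in (2) |

### A. Asynchronous FL Model

The global loss is $f=\frac1K\sum_kf_k$ on $\mathbb R^d$. All clients start from a common model $x_0$. A local step of client $k$ is
$$\Phi_k(x)=x-\eta\nabla f_k(x).$$

### B. Protocol of Asynchronous FL

Each round consists of three steps.

- **Step 1:** Every client $k$ applies $\Phi_k$ to its local model.
- **Step 2:** Client $k$ uploads its local model with probability $p_k$, independently across clients and rounds. This is equivalent to uploading the pseudo-gradient of [3].
- **Step 3:** The server sends each uploading client a vector, which becomes that client's local model.

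The vectors in Step 3 may differ between clients. They are arbitrary measurable functions of the server's observations and random coins. The server knows $\eta,L,G$ and the $p_k$, and it observes when uploads occur. At some round $T$ it halts and outputs $\hat x$.

A *run* is the local training between receiving a model $y$ and the next upload. It returns $\Phi_k^\tau(y)$, where the lengths $\tau$ are independent with $\Pr(\tau=a)=p_k(1-p_k)^{a-1}$ for $a\ge1$. The server chooses $y$ before it learns $\tau$.

## III. Problem Formulation and Lower Bounds

### A. Problem Formulation

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz and has norm at most $G$. The gap $f_{\max}=f(x_0)-\inf f$ is finite, and $h\le p_{\min}/8$.

The conditions on the losses are those of [3] with zero gradient noise. For equal probabilities, the condition on $h$ holds whenever (1) is below the trivial bound $G^2$. Assumption 1 is in force throughout.

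To separate the cost of removing drift from that of ordinary nonconvex search, we also use a PL condition.

**Assumption 2.** We have $\|\nabla f(x_0)\|\le G_0$ for a known $G_0$. For some $\kappa\ge1$, every $x$ with $f(x)\le f(x_0)$ satisfies
$$f(x)-\inf f\le\frac{\kappa}{2L}\|\nabla f(x)\|^2.$$

Let $\mathcal F(\kappa,G_0)$ be the set of instances, in any dimension, that satisfy both assumptions. A possibly randomized server is *error-free* on a class if, on each instance, it halts with $\|\nabla f(\hat x)\|\le\epsilon$ with probability one. Our problem is
$$(\mathrm{P1}):\qquad\inf_{\text{error-free servers}}\ \ \sup_{\mathcal F(\kappa,G_0)}\ \mathbb E[T].$$

### B. Lower Bounds

**Theorem 1.** *Let $K\ge2$, $\epsilon\ge hG$ and $\Lambda\ge12/p_{\min}$. Every server that is error-free on $\mathcal F(4,70\epsilon)$ has $\mathbb E[T]\ge10^{-5}\Lambda$ on some one-dimensional instance in this class.*

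*Proof:* See Appendices A and B. ∎

The proof changes a local gradient near the optimum and compensates near the end of each affected run. This is possible until some run ends close to a point used earlier.

Theorem 1 bounds the cost of being certain of the answer. The next theorem bounds the cost of guessing it.

**Theorem 2.** *Let $K\ge2$ and $hG\le\epsilon\le G/(160K)$. Suppose that a possibly randomized server always halts within*
$$\frac1{16000}\sqrt{\frac{hG}{K\epsilon\,p_{\min}^3}}$$
*rounds. Then $\Pr(\|\nabla f(\hat x)\|>\epsilon)\ge0.35$ on some one-dimensional instance in $\mathcal F(4,12\epsilon)$.*

*Proof:* See Appendices A and C. ∎

This horizon is at least $\Lambda/(16000\sqrt K)$. Since $\hat x$ may be a uniformly random iterate, Theorem 2 also bounds the time-averaged squared gradient norm used in [3].

Some dependence on $K$ is unavoidable here. With equal probabilities $p$, the clients that upload in two consecutive rounds supply exact gradients at a chosen point. These give an unbiased estimate of $\nabla f$ with mean squared error at most $G^2/(p^2K)$, which vanishes as $K\to\infty$.

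## IV. Optimal Server for Problem (P1)

### A. Recovering One Local Gradient

Fix client $k$ and write $p=p_k$ and $\Phi=\Phi_k$. A run of length $a$ from $x$ estimates $\nabla f_k(x)$ within $(a-1)hG/2$. The shortest of $N$ runs has length about $1/(pN)$, so waiting for a short run gains only a factor $N$.

To gain $N^2$, the server tests a guess $g$ of the gradient. If the guess is right, $y=x-q\eta g$ is about $q$ steps ahead of $x$. Runs from $y$ and $x$ whose lengths differ by $q$ then end at nearly the same point, and any discrepancy measures the error of $g$. When the lengths differ by slightly more than $q$, a coarser recursive call corrects for the extra steps.

**Algorithm 1: Gradient recovery, for $p\le1/2$ and $q\in\{1,256,256^2,\dots\}$.**

$\mathrm{Est}(x,q)$:

1. If $q\ge1/p$, start runs from $x$ until one has length $a\le2q$. Return $(x-\Phi^a(x))/(a\eta)$.
2. Otherwise set $g=\mathrm{Est}(x,256q)$. Replace $g$ by $\mathrm{Refine}(x,g,q)$ seven times, and return $g$.

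$\mathrm{Refine}(x,g,q)$:

1. Set $y=x-q\eta g$ and start runs alternately from $y$ and $x$. Stop when some run from $y$ of length $a\le\lceil1/p\rceil$ and some run from $x$ of length $b$ satisfy $0\le j<q/2048$, where $j=b-a-q$.
2. Let $u=\Phi^a(y)$ and $v=\Phi^b(x)$. Set $g_u=\mathrm{Est}(u,256q)$ if $j>0$, and $g_u=0$ otherwise.
3. Return $g-(v-u+j\eta g_u)/(q\eta)$.

**Lemma 1.** *For any $x$ and $r>0$, the server can compute a vector that is always within $rhG$ of $\nabla f_k(x)$, in at most*
$$\frac{C_1}{p}\Big(1+\frac1{\sqrt{pr}}\Big)$$
*expected rounds. For $r<1$, $C_1p^{-3/2}\log(2/r)$ expected rounds suffice.*

*Proof:* See Appendix D. ∎

Below accuracy $hG$ the cost thus grows only logarithmically, which is why the lower bounds require $\epsilon\ge hG$.

### B. Recovering the Global Gradient

The clients are handled in parallel. Those that upload more often are given a finer target accuracy.

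**Lemma 2.** *For any $x$ and $\epsilon>0$, the server can compute a vector that is always within $\epsilon$ of $\nabla f(x)$, in at most $C(\Lambda+\Gamma)$ expected rounds.*

*Proof:* See Appendix E. ∎

**Theorem 3.** *Under Assumption 1, for every $\epsilon>0$ there is a deterministic error-free server with*
$$\mathbb E[T]\le C\Big(1+\frac{Lf_{\max}}{\epsilon^2}\Big)(\Lambda+\Gamma).\tag{3}$$
*Under Assumptions 1 and 2, for $0<\epsilon\le G_0$ there is one with*
$$\mathbb E[T]\le C\kappa\Big(\Lambda+\Gamma\log_2\frac{2G_0}{\epsilon}\Big).\tag{4}$$

*Proof:* See Appendix F. ∎

### C. Optimality and Energy

**Corollary 1.** *Let $K\ge2$, $\kappa\ge4$, $hG\le\epsilon\le G_0/70$ and $\Lambda\ge\Gamma\log_2(2G_0/\epsilon)$. The value of (P1) lies between $10^{-5}\Lambda$ and $C\kappa\Lambda$. If also $\epsilon\le G/(160K)$, the shortest fixed horizon allowing success probability $2/3$ on every instance of $\mathcal F(\kappa,G_0)$ lies between $\Lambda/(16000\sqrt K)$ and $3C\kappa\Lambda$.*

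*Proof:* The hypotheses give $\Lambda\ge2\log_2(140)/p_{\min}>12/p_{\min}$. Apply Theorems 1–3, and use Markov's inequality for the last upper bound. ∎

For equal probabilities, $N=p\Lambda$ is the number of uploads per client up to a constant, and (2) becomes
$$\epsilon=\frac{\eta LG}{p}\cdot\frac1{N^2}.$$
The first factor is the square root of (1), up to a constant. So, for fixed $\kappa$ and in the range of Corollary 1, the optimal error-free server reduces the drift term (1) by order $N^4$.

If an upload of client $k$ costs energy $e_k$, Wald's identity gives expected total energy $\mathbb E[T]\sum_kp_ke_k$. In the same range, the optimal energy therefore has order $\Lambda\sum_kp_ke_k$. Halving all probabilities multiplies this expression by $\sqrt2$, so rarer uploads cost more energy at this accuracy. For fixed energy per round, and ignoring bounds on the $p_k$, Hölder's inequality shows that $\Lambda$ is smallest for $p_k\propto e_k^{-1/4}$. Minimizing (1) instead gives $p_k\propto e_k^{-1/3}$.

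## V. Conclusion

With exact gradients and $\eta L\le p_{\min}/8$, the server alone can remove the drift term of [3]. For well-conditioned PL losses in the range of Corollary 1, an inverse-square law in the number of uploads is optimal among error-free servers. For fixed $K\ge2$ and $\epsilon\le G/(160K)$, it remains optimal when errors are allowed.

We have not shown that the nonconvex bound (3), of order $\epsilon^{-5/2}$, is tight, and we have not determined the dependence on $K$ when errors are allowed. The lower bounds cover any noise model that includes zero noise, but the upper bounds do not cover stochastic gradients.

## Appendix

### A. The Hard Instances

Let $d=1$, $x_0=0$ and $\ell=\eta G/4$. Call $\psi\in C^1(\mathbb R)$ *admissible* if $|\psi'|\le1/4$ and $\psi'$ is $(h/4)$-Lipschitz. Define
$$\theta(t)=t+\psi(t),\qquad\phi(t)=\theta^{-1}(\theta(t)+1),\qquad F_\psi'(\ell t)=-\frac G4(\phi(t)-t).$$
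A gradient step on $F_\psi$ maps $\ell t$ to $\ell\phi(t)$, so it increases $\theta$ by exactly one.

**Lemma 3.** *We have $|F_\psi'+G/4|\le G/12$ and $|F_\psi''|\le L/2$. Moreover, $F_\psi'(0)+G/4=\omega(\psi(1)-\psi(0))$ for some $\omega\in[G/5,G/3]$.*

*Proof:* Since $\theta'\in[3/4,5/4]$, we have $\phi(t)-t\in[4/5,4/3]$, which gives the first claim. Next,
$$\eta|F_\psi''(\ell t)|=|\phi'(t)-1|=\frac{|\psi'(t)-\psi'(\phi(t))|}{\theta'(\phi(t))}\le\frac{4h}9.$$
Finally, $F_\psi'(0)+G/4=\frac G4(1-\phi(0))$ and $\theta(1)-\theta(\phi(0))=\psi(1)-\psi(0)$. The mean value theorem gives the last claim. ∎

Choose a set $S$ of clients with $1\le|S|\le K/2$. Give each $k\in S$ a loss $F_{\psi_k}$ with $\psi_k$ admissible. For $k\notin S$, set
$$f_k'(x)=\frac{|S|\,G}{4(K-|S|)}+\operatorname{clip}(Lx),$$
where clip truncates to $[-G/2,G/2]$.

**Lemma 4.** *Every such instance belongs to $\mathcal F(4,|f'(0)|)$. If two such instances have global losses with $f'(0)=0$ and $\tilde f'(0)>5\epsilon$, then no $x$ satisfies both $|f'(x)|\le\epsilon$ and $|\tilde f'(x)|\le\epsilon$.*

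*Proof:* All local losses are $L$-smooth with gradients bounded by $G$. By Lemma 3,
$$f'(x)=\frac{K-|S|}K\operatorname{clip}(Lx)+\rho(x),\qquad\rho=\frac1K\sum_{k\in S}\Big(F_{\psi_k}'+\frac G4\Big),$$
with $|\rho|\le G/24$ and $|\rho'|\le L/4$.

Thus $f$ is $(L/4)$-strongly convex on $I=[-G/(2L),G/(2L)]$. Outside $I$, $f'$ has the sign of $x$ and $|f'|\ge5G/24$. At both ends of $I$, $f-f(0)\ge G^2/(16L)-G^2/(48L)>0$. Hence the initial sublevel set lies in $I$, and strong convexity gives Assumption 2 with $\kappa=4$.

For the second claim, $5\epsilon<\tilde f'(0)\le G/24$. So $|f'(x)|\le\epsilon$ forces $x\in I$ and $|x|\le4\epsilon/L$. Then $\tilde f'(x)>5\epsilon-4\epsilon=\epsilon$. ∎

**Rescaling.** For a real $q>1$ and a *profile* $V\in C^1(\mathbb R)$, set $\psi(t)=\frac h{48}q^2V(t/q)$. This is admissible if
$$V'\text{ is 12-Lipschitz}\qquad\text{and}\qquad hq\|V'\|_\infty\le12.\tag{5}$$
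Measure this client's positions in units of $\ell q$. A run of length $\tau$ from $y$ then ends at the unique $z$ with
$$z+\frac{hq}{48}V(z)=y+\frac\tau q+\frac{hq}{48}V(y).\tag{6}$$

**Splines.** Let $B$ be the quadratic B-spline with knots $0,1,2,3$, and put $B_{s,j}(z)=B(2^{-s}z-j)$. We call $s$ its *level*. We use three standard facts [20].

- The splines of each level are nonnegative and sum to one.
- A level-$s$ combination with coefficients in $[-1,1]$ has a derivative bounded by $2^{1-s}$ and Lipschitz with constant $4^{1-s}$.
- Each spline splits into four *children*, whose supports lie inside its own:
$$B_{s+1,j}=\tfrac14\big(B_{s,2j}+3B_{s,2j+1}+3B_{s,2j+2}+B_{s,2j+3}\big).\tag{7}$$

The bump $\beta=B_{0,-1}$ is supported on $[-1,2]$ and equals $\frac12+z-z^2$ on $[0,1]$. It has $|\beta'|\le1$, and $\beta'$ is 2-Lipschitz. If $V=\beta$ on $[0,1]$, then $\psi(1)-\psi(0)=h(q-1)/48$, so
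$$\frac{hG(q-1)}{240}\le F_\psi'(0)+\frac G4\le\frac{hG(q-1)}{144}.\tag{8}$$
If $V=0$ on $[0,1]$, the middle expression is zero.

**Distances between runs.** Fix a client with probability $p$ and a scale $q>1$. Execute any server, sending the zero model after it halts. Let $y_i$ and $\tau_i$ be the start and length of the client's $i$-th run. Define
$$u_i=y_i+\tau_i/q,\qquad P_i=\{0,y_1,\dots,y_i,u_1,\dots,u_{i-1}\},\qquad\delta_i=\operatorname{dist}(u_i,P_i),$$
$$T_0=\frac1{400\sqrt{p^3q}},\qquad n=\lfloor10pT_0\rfloor,\qquad\chi(\delta)=\min\{1,2(8/\delta)^{3/2}\}.\tag{9}$$
Note that $n^2pq\le1/1600$.

**Lemma 5.** *We have $\mathbb E\sum_{i\le n}\chi(\delta_i)\le1/10$. The probability that more than $n$ runs finish within $T_0$ rounds is at most $1/10$.*

*Proof:* The length $\tau_i$ is independent of $y_i$ and $P_i$. Given these, $u_i$ lies on a lattice of spacing $1/q$ and takes each value with probability at most $p$. For any point $z$, the sum of $\chi(|u-z|)$ over this lattice is at most
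$$2+2q\int_0^\infty\chi=2+48\cdot2^{2/3}q\le80q.$$
Since $|P_i|\le2i$, the expectation is at most $\sum_{i\le n}160\,ipq\le160n^2pq\le1/10$. The second claim is Markov's inequality, since the expected number of uploads is at most $pT_0$. ∎

### B. Proof of Theorem 1

Let $S$ consist of the $\lfloor K/2\rfloor$ clients with the smallest probabilities. Execute the server on the *base instance*, in which every $\psi_k$ is zero. Set
$$q_k=\frac{10^4}{p_k^3\Lambda^2}.$$
The horizon in (9) is then $T_0=\Lambda/40000$ for every client. Also $hq_k\le10^4/(8\cdot12^2)<10$, and the average of the $q_k$ is $10^4\epsilon/(hG)$.

Give client $k$ the weight $w_k=\max\{q_k-1,0\}$. The set $S$ has the largest weights, $|S|\ge K/3$, and $\epsilon\ge hG$. Hence
$$\frac1K\sum_{k\in S}w_k\ge\frac{3333\,\epsilon}{hG}.\tag{10}$$

Call $k\in S$ with $q_k>1$ *good* if, with its own $n$ from (9), it finishes at most $n$ runs within $T_0$ rounds and has $\delta_i\ge8$ for all $i\le n$. By Lemma 5, this fails with probability at most $1/5$. Let $E$ be the event that the good clients carry at least half the weight of $S$. Markov's inequality gives $\Pr(E)\ge3/5$.

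For each good client we build a profile, starting from $V=\beta$. For $i=1,\dots,n$, if $y_i$ lies in the support of an existing copy $\beta(\cdot-c)$, add the copy $\beta(\cdot-c-\tau_i/q_k)$. Otherwise add nothing.

Every copy present before step $i$ lies within distance 3 of $P_i$, and a new copy lies within distance 3 of $u_i$. Since $\delta_i\ge8$, no old copy contains $u_i$, and the new copy misses both $P_i$ and all old copies. The final profile therefore satisfies (5), equals $\beta$ on $[0,1]$, and has $V(u_i)=V(y_i)$ for every $i\le n$. By (6), run $i$ still ends at $u_i$, as it does on the base instance.

Give the good clients these profiles and leave the other losses unchanged. With the same selections and coins, the server sees the same uploads for $T_0$ rounds. On $E$, (8) and (10) show that the new global loss satisfies
$$5\epsilon<\frac{3333}{480}\epsilon\le\tilde f'(0)\le\frac{10^4}{144}\epsilon<70\epsilon.$$
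By Lemma 4, on $E\cap\{T\le T_0\}$ the server errs on the base instance or on the new one.

Each profile is a finite sum of translates of $\beta$ by integer multiples of $1/q_k$. So the new instances belong to a fixed countable subset of $\mathcal F(4,70\epsilon)$. An error-free server errs on each with probability zero, and thus $\Pr(E\cap\{T\le T_0\})=0$. On the base instance, $\mathbb E[T]\ge\frac35T_0\ge10^{-5}\Lambda$. ∎

### C. Proof of Theorem 2

The compensation in Appendix B depends on the execution. We now hide it inside a random profile whose law does not.

Let $S$ contain one client with $p=p_{\min}$, and set $q=1600K\epsilon/(hG)$. Then $q>1$, $hq\le10$, and $T_0$ in (9) is the horizon of the theorem. Say that a spline *touches* $z$ if it is not identically zero on $[z-1,z+1]$.

**1) Two random instances.** Let $R\ge0$ be the least integer with $2^{3R/2}\ge20n$. Then $\sum_{s=1}^R2^{3s/2}\le88n$. Define
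$$W_\xi=\sum_{s=1}^R\ \sum_{j:\ B_{s,j}\text{ does not touch }0}2^{3s/2}\,\xi_{s,j}B_{s,j},$$
with independent $\xi_{s,j}$ uniform on $[-1,1)$.

For $V=W_\xi$ or $V=W_\xi+\beta$, both $|V|$ and $|V'|$ are at most $1+88n$. The Lipschitz constant of $V'$ is at most $2+4\sum_{s\ge1}2^{-s/2}<12$. Also
$$hq(1+88n)\le10+11pqn\le12.$$
So (5) holds, and by (6) run $i$ ends in $[u_i-1,u_i+1]$. Its outcome depends only on the coefficients of splines touching $y_i$ or $u_i$.

The profile $W_\xi$ gives $f'(0)=0$. By (8), the profile $W_\xi+\beta$ gives $5\epsilon<f'(0)\le12\epsilon$. We execute the server on $W_\xi$, which defines $y_i,u_i,\delta_i$, and couple this with an execution on $W_{\tilde\xi}+\beta$.

**2) Pinned coefficients.** By (7), a level-$(s+1)$ combination can be rewritten at level $s$. Each resulting *inherited* coefficient is a convex combination of two coefficients at level $s+1$.

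Suppose finitely many indices $(s,j)$ with $0\le s\le R$ are *pinned* to values in $[0,1]$. Set $\lambda_{R+1,j}=0$. For $s=R,\dots,0$, let $\lambda_{s,j}$ be the pinned value if there is one, and the inherited value otherwise. All these numbers lie in $[0,1]$. Telescoping over levels gives
$$D:=\sum_j\lambda_{0,j}B_{0,j}=\sum_{(s,j)\text{ pinned}}c_{s,j}B_{s,j},\qquad0\le D\le1,\quad|c_{s,j}|\le1,\tag{11}$$
where $c_{s,j}$ is the pinned value minus the inherited value.

**3) The compensation.** First pin $(0,-1)$ to 1, which gives $D_0=\beta$. At step $i\le n$, declare failure and stop pinning if $\delta_i<8$. Otherwise let $s_i\in\{1,\dots,R\}$ be largest with $2^{s_i}\le\delta_i/4$. Let $J_i$ be the set of level-$s_i$ splines touching $u_i$; there are at most four. Pin them all to $D_{i-1}(y_i)$, and let $D_i$ be the resulting function (11).

Two points touched by one spline of level at most $s_i$ are less than $3\cdot2^{s_i}+2\le\delta_i$ apart. Hence no such spline touches both $u_i$ and a point of $P_i$. On the other hand, every previously pinned spline touches a point of $P_i$. This has two consequences.

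- The splines in $J_i$ and their descendants touch no point of $P_i$, so none was pinned before. The earlier $c_{s,j}$ are therefore unchanged, and $D_i=D_{i-1}$ within distance 1 of $P_i$.
- Pinned splines of level below $s_i$ vanish on $[u_i-1,u_i+1]$. On this interval, $D_i=\sum_j\lambda_{s_i,j}B_{s_i,j}=D_{i-1}(y_i)$.

Unless failure occurs, it follows that
$$D_n(z)=D_n(y_i)\qquad\text{for all }i\le n\text{ and }z\in[u_i-1,u_i+1].\tag{12}$$

**4) The coupling.** The splines in $J_i$ do not touch 0, so they occur in $W_\xi$. For these indices set
$$\tilde\xi_{s,j}=\xi_{s,j}+2^{-3s/2}c_{s,j},$$
reduced modulo 2 into $[-1,1)$. For all other indices set $\tilde\xi_{s,j}=\xi_{s,j}$.

Condition on all selections and on the server's coins. Reveal $\xi$ in stages: first the coefficients of splines touching $y_1$, then $u_1$, then $y_2$, and so on. Once the stage for $y_i$ is complete, $J_i$ and its shifts are determined. The coefficients in $J_i$ are still unrevealed, because these splines touch no point of $P_i$. They are thus conditionally independent and uniform, and they remain so after shifts modulo 2.

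No revealed coefficient is shifted later. The revealed values of $\tilde\xi$ determine those of $\xi$ recursively, so they also determine which indices are revealed next. The procedure therefore samples $\tilde\xi$ adaptively, with every new coordinate uniform given the earlier ones. The coordinates never revealed are also conditionally independent and uniform. Consequently $\tilde\xi$ has the law of $\xi$ and is independent of the selections and coins.

Also declare failure if a shift wraps around. Given the information that determines $J_i$, this has probability at most $2\cdot2^{-3s_i/2}$ at step $i$. Since $2^{s_i}\ge\min\{\delta_i/8,2^R\}$, the conditional probability of either kind of failure at step $i$ is at most $\chi(\delta_i)+2\cdot2^{-3R/2}$. By Lemma 5 and the choice of $R$, the total failure probability is at most $1/5$.

**5) Conclusion.** Without failure, $W_{\tilde\xi}+\beta=W_\xi+D_n$. By (12), adding $D_n$ changes both sides of (6) by the same amount at the original endpoint. By induction, the first $n$ runs agree in the two executions.

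Lemma 5 now shows that the two outputs agree with probability at least $7/10$. By Lemma 4, a common output is wrong in at least one execution. One of the two random instances therefore causes an error with probability at least $0.35$. Each is independent of the selections and coins, so some fixed realization does too. ∎

### D. Proof of Lemma 1

If $p>1/2$, start runs from $x$ until one has length 1. This gives the exact gradient after at most two expected runs. Assume now that $p\le1/2$.

**1) Two estimates.** Since $\|\Phi^i(x)-x\|\le i\eta G$, summing the changes of the gradient gives
$$\|\Phi^a(x)-x+a\eta\nabla f_k(x)\|\le\tfrac12a(a-1)\eta hG.\tag{13}$$
Since $\Phi-\mathrm{id}$ is $h$-Lipschitz, $\Phi^a-\mathrm{id}$ is Lipschitz with constant $(1+h)^a-1$. For $ha\le1/4$, this gives
$$\|\Phi^a(x)-\Phi^a(y)-(x-y)\|\le\tfrac13\|x-y\|.\tag{14}$$

**2) Accuracy.** We show by downward induction on $q$ that $\mathrm{Est}(x,q)$ is within $qhG$ of $\nabla f_k(x)$. For $q\ge1/p$ this follows from (13).

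For $q<1/p$, put $\bar g=(x-\Phi^q(x))/(q\eta)$. By (13), $\bar g$ is within $(q-1)hG/2$ of $\nabla f_k(x)$. In a call of Refine,
$$\Phi^q(x)-y=q\eta(g-\bar g),\qquad v-\Phi^j(u)=\Phi^{a+j}(\Phi^q(x))-\Phi^{a+j}(y).$$
As $a+j\le2/p$, (14) applies. Together with (13) and the induction hypothesis, it gives
$$\|v-\Phi^j(u)-q\eta(g-\bar g)\|\le\tfrac13q\eta\|g-\bar g\|,$$
$$\|\Phi^j(u)-u+j\eta g_u\|\le j\eta\,(256q+j/2)\,hG.$$
Since $j<q/2048$, the returned vector $g^+$ satisfies
$$\|g^+-\bar g\|\le\tfrac13\|g-\bar g\|+\tfrac17qhG,\tag{15}$$
and the last term is absent when $j=0$.

Initially $\|g-\bar g\|\le257qhG$. After seven calls this distance is at most $(257/3^7+3/14)qhG<qhG/2$, which completes the induction.

**3) Waiting for a matching pair.** There are $m=\lceil q/2048\rceil$ allowed values of $j$, and $m\le q<1/p$. A run has length at most $\lceil1/p\rceil$ with probability at least $1/2$. For such a length $a$, each matching $b$ satisfies $b-1\le3/p$. It therefore has probability at least $p(1-p)^{3/p}\ge p/64$. So a given pair of runs matches with probability $\pi\ge pm/128$.

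Take $N=\lceil(pm)^{-1/2}\rceil$ runs from each starting point, and let $Z$ count the matching pairs. Two distinct pairs sharing a run both match with probability at most $\pi pm$. Since $Npm\le2$ and $N^2\pi\ge1/128$,
$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{N^2\pi}{1+2Npm+N^2\pi}\ge\frac1{641}.$$
Successive batches are independent, so Step 1 of Refine uses $O((pq)^{-1/2})$ expected runs.

**4) Total cost.** Let $U(q)$ be the expected number of runs used by $\mathrm{Est}(x,q)$. It depends only on $p$ and $q$. We have $U(q)\le2$ for $q\ge1/p$. Otherwise,
$$U(q)\le8U(256q)+C_0(pq)^{-1/2}.$$
Since $8/\sqrt{256}=1/2$, downward induction gives $U(q)\le\max\{32,2C_0\}(pq)^{-1/2}$ for all $q<256/p$.

For $r\ge1$, use the largest power $q$ of 256 with $q\le r$. For $r<1$, call $\mathrm{Est}(x,1)$ and then apply Refine with $q=1$ another $\lceil\log_3(1/r)\rceil$ times. Here $j=0$ and $\bar g=\nabla f_k(x)$, so each call divides the error bound by 3. This uses $O(p^{-1/2}\log(2/r))$ expected runs, which is also $O((pr)^{-1/2})$.

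The server first waits for one upload in order to deliver a starting point. After that, each upload ends one run and starts the next. By Wald's identity, a procedure using $U$ expected runs takes $(U+1)/p$ expected rounds. ∎

### E. Proof of Lemma 2

Set
$$H=\Lambda+\Gamma,\qquad r_k=\frac1{8p_k^3H^2},\qquad M_k=\lfloor\log_2(p_kH)\rfloor\ge0.$$
Then $\frac1K\sum_kr_khG\le\epsilon/8$.

For $0\le j\le M_k$, Lemma 1 with $r=4^jr_k$ takes at most $4C_12^{-j}H$ expected rounds. An *attempt of grade $j$* executes that procedure and aborts it after twice this time. Whatever happened before, an attempt succeeds with probability at least $1/2$.

In one *phase*, the server treats all clients in parallel. For client $k$ it makes $3(j+1)$ attempts of each grade $j\le M_k$, and $\lceil\log_2(4K)\rceil$ further attempts of grade $M_k$. Since $2^{-M_k}H\le2/p_k$, a phase lasts $O(H)$ rounds.

The probability that some client has no successful attempt is at most $1/4$. Let $j_k$ be the lowest successful grade of client $k$, or $M_k$ if there is none. For $j\ge1$, the event $j_k=j$ requires all $3j$ attempts of grade $j-1$ to fail. Thus $\Pr(j_k=j)\le8^{-j}$ and $\mathbb E[4^{j_k}]\le2$. By Markov's inequality,
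$$\frac1K\sum_k4^{j_k}r_khG\le\epsilon\tag{16}$$
with probability at least $3/4$.

With probability at least $1/2$, every client has a successful attempt and (16) holds. The server can check both conditions. When they hold, the average of the clients' best estimates is within $\epsilon$ of $\nabla f(x)$. Otherwise the server starts another phase. The expected number of phases is at most two. ∎

### F. Proof of Theorem 3

Given a target $\gamma$ and a current point $x$, repeat the following. Use Lemma 2 to obtain $g$ with $\|g-\nabla f(x)\|\le\gamma/3$. If $\|g\|\le2\gamma/3$, stop; then $\|\nabla f(x)\|\le\gamma$. Otherwise replace $x$ by $x-g/(2L)$.

In the latter case $\langle\nabla f(x),g\rangle\ge\|g\|^2/2$. By smoothness, $f$ decreases by at least $\|g\|^2/(8L)\ge\gamma^2/(18L)$. Starting from $x$, the procedure therefore calls Lemma 2 at most
$$1+\frac{18L(f(x)-\inf f)}{\gamma^2}$$
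times. Taking $x=x_0$ and $\gamma=\epsilon$ proves (3).

Under Assumption 2, let $M=\lceil\log_2(G_0/\epsilon)\rceil$ and use the targets $\gamma_i=2^i\epsilon$ for $i=M-1,\dots,0$ in turn. Each stage starts in the initial sublevel set with gradient norm at most $2\gamma_i$. Its gap is thus at most $2\kappa\gamma_i^2/L$, and it makes at most $1+36\kappa$ calls. Each call takes at most $C(\sqrt3\,2^{-i/2}\Lambda+\Gamma)$ expected rounds. Summing over $i$ proves (4). ∎
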